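\documentclass[11pt,onecolumn,twoside]{IEEEtran}
\usepackage{amssymb,url,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eqdef}{:=}
\newcommand{\sq}{\qquad $\square$}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\spn}{\mathrm{span}}

\title{The Best Functions of Interest in the Hammersley-Chapman-Robbins Lower Bound for Kullback-Leibler Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much of the Kullback-Leibler divergence (KL-divergence) can be certified from the means and covariances of $d$ functions when these functions are chosen as well as possible. We show that best functions exist, and that they are Bayes posterior probabilities for $d$ different priors. We estimate the remaining gap from both sides by minimal Blaschke products in the log-likelihood ratio. It follows that the number of functions needed for accuracy $\varepsilon$ obeys a reverse water-filling law with the constant $1/(2\pi^2)$. Furthermore, we find the gap up to a constant factor for bounded likelihood ratios, and its exact asymptotics for close distributions. We also work out the sharp exponents for normal and exponential distributions.
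\end{abstract}

\section{Introduction}
The KL-divergence between two distributions is hard to obtain from data, whereas means and variances are easy. Nishiyama \cite{nishiyama} connected the two by integrating the Hammersley-Chapman-Robbins bound \cite{chapman,hammersley} along the mixtures of the distributions. The result is a lower bound for the KL-divergence in terms of the means and variances of one function of interest (FoI). Nishiyama and Sason \cite{ns} proved that no better bound follows from these four numbers. Salazar \cite{salazar} and Bach \cite{bach} obtained the bound for several functions.

However, these results do not say which functions to use. In the examples of \cite{nishiyama}, the FoI is $x$ or $x^2$, and a gap remains. Bach \cite{bach} characterizes when the gap vanishes, and learns the functions by an ascent algorithm with no guarantee of optimality. He notes that the bound may need several functions, although the likelihood ratio alone is a sufficient statistic. If the functions are the indicators of a partition into $d+1$ cells, we are led to the classical problem of quantization, where the loss is typically of order $d^{-2}$ \cite{poor}.

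In this paper, we ask which $d$ functions are the best among all measurable functions, and how large a gap they leave. To our knowledge, this has not been determined even for $d=1$. We show that the best functions are posterior probabilities. Under mild conditions, we show that the smallest number of functions that brings the gap down to $\varepsilon$ is
\[
\frac{1}{2\pi^2}\int \log_+\frac{w(y)}{\varepsilon}\,dy+O\Bigl(\log\frac1\varepsilon\,\log\log\frac1\varepsilon\Bigr),
\]
where $w$ is the density of the log-likelihood ratio. Our tools come from the rational approximation of Markov functions \cite{gonchar,bbl}, and we indicate the borrowed steps where they occur. Finally, we return to the examples of \cite{nishiyama}.

\section{Best functions for the KL-divergence bound}
\subsection{Main results}
Let $P$ and $Q$ be mutually absolutely continuous probability distributions on any measurable space, with densities $p$ and $q$. We assume throughout that $\KL(P\|Q)<\infty$, and we put
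\[
Z\eqdef\frac qp,\qquad Y\eqdef\log\frac pq,\qquad p_t\eqdef(1-t)p+tq .
\]
The symbol $E$, and the laws of $Y$ and $Z$, refer to $P$. We say that $Z$ takes at least $n$ values if its law is not concentrated on fewer than $n$ points. For $\alpha>1$, we write
\[
C_\alpha\eqdef E[e^{(\alpha-1)Y}]=1+\alpha(\alpha-1)D_\alpha(P\|Q),
\]
where $D_\alpha$ is the $\alpha$-divergence.

Let $f=(f_1,\dots,f_d)$ be a vector of FoIs in $L^2(P+Q)$, with covariance matrices $V_P,V_Q$ and mean difference $\Delta\eqdef E_Q[f]-E_P[f]$. The known bound is
\begin{align}
\label{bound}
\KL(P\|Q)\geq B(f)\eqdef\int_0^1 t\,\Delta^\top\bigl((1-t)V_P+tV_Q+t(1-t)\Delta\Delta^\top\bigr)^{+}\Delta\,dt,
\end{align}
where $+$ denotes the pseudo-inverse. For $d=1$, this is \cite[Theorem 1]{nishiyama}. In general, $B(f)$ is the bound of \cite{bach} for the features $(1,f)$; see also \cite{salazar}. We study
\[
G(f)\eqdef\KL(P\|Q)-B(f),\qquad G_d\eqdef\inf_{f_1,\dots,f_d}G(f),\qquad d(\varepsilon)\eqdef\min\{d: G_d\leq\varepsilon\}.
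\]

If $Q$ has prior probability $t\in(0,1)$ against $P$, its posterior probability is
\begin{align}
\label{posterior}
\psi_t\eqdef\frac{tq}{p_t}=1-\frac{s}{Z+s},\qquad s=\frac{1-t}{t}.
\end{align}
By a Blaschke product of degree $n$, we mean a function $b(y)=\prod_{j=1}^n\tanh\frac{y-y_j}{4}$ with real $y_j$. We define
\[
M_n\eqdef\inf\{E[b(Y)^2]: b\text{ is a Blaschke product of degree }n\}.
\]
Quantities of this kind are familiar from the theory of $n$-widths \cite{fm}. We now state the results.

\begin{theorem}[Best functions]
\label{th_best}
Let $d\geq1$, and let $Z$ take at least $d+1$ values.

Then, the infimum $G_d$ is attained. For every minimizer $f$, there are priors $0<t_1<\dots<t_d<1$ such that
\[
\spn\{1,f_1,\dots,f_d\}=\spn\{1,\psi_{t_1},\dots,\psi_{t_d}\}.
\]
\end{theorem}

If $Z$ takes at most $d+1$ values, then $G_d=0$ by Lemma \ref{lem_ls} below.

\begin{theorem}[Two-sided estimate]
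\label{th_two}
For all $P$, $Q$ and $d\geq0$,
\begin{align}
\label{lower}
G_d\geq\pi M_{d+1}.
\end{align}
If $C_\alpha<\infty$ for some $\alpha>1$, then, with $0\log(1/0)=0$,
\begin{align}
\label{upper}
G_d\leq M_d\Bigl(1+\frac{C_\alpha+4\alpha\log(1/M_d)}{\alpha-1}\Bigr).
\end{align}
\end{theorem}

\begin{theorem}[Bounded likelihood ratio]
\label{th_bounded}
Let $Y$ take values in an interval $[y_-,y_+]$ of length $\ell>0$. Let $K$ be the complete elliptic integral of the first kind as a function of the modulus, and put
\[
k\eqdef e^{-\ell/2},\qquad k'\eqdef\sqrt{1-k^2},\qquad\gamma\eqdef\frac{2\pi K(k)}{K(k')}\geq\frac{2\pi^2}{\ell+\log16}.
\]

Then, there are $d$ priors, depending only on $d$ and the interval, whose posteriors satisfy
\begin{align}
\label{bounded}
B(f)\geq(1-16e^{-\gamma d})\,\KL(P\|Q).
\end{align}
Conversely, suppose that $Y$ has a density $w$ with $\int_{y_-}^{y_+}\frac{\log_+(1/w(y))}{\sqrt{(y-y_-)(y_+-y)}}dy<\infty$. Then there is $c>0$ such that $G_d\geq ce^{-\gamma d}$ for all $d$.
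\end{theorem}

\begin{theorem}[Reverse water-filling]
\label{th_water}
Let $C_\alpha<\infty$ for some $\alpha>1$, and let $\Lambda\eqdef\log(1/\varepsilon)\to\infty$.

(i) Suppose that $Y$ has a density $w$, and that for some $m$ every set $\{w>\eta\}$, $\eta>0$, is a union of at most $m$ intervals. Then,
\begin{align}
\label{water}
d(\varepsilon)=N(\varepsilon)+O(\Lambda\log\Lambda),\qquad N(\varepsilon)\eqdef\frac1{2\pi^2}\int\log_+\frac{w(y)}{\varepsilon}\,dy .
\end{align}

(ii) With no further assumption on the law of $Y$,
\begin{align}
\label{worst}
d(\varepsilon)\leq\frac{\alpha}{4\pi^2(\alpha-1)}\Lambda^2+O(\Lambda\log\Lambda).
\end{align}
For every $\alpha>1$, equality holds in (\ref{worst}) for some pair with $C_\alpha<\infty$.
\end{theorem}

The idea of the proofs is to write the gap as an integral of least-squares errors. If we freeze the regression coefficients and optimize the FoIs pointwise, the FoIs turn into posteriors. For posteriors, the gap is an integral of a single rational function of $Z$, which can be compared with a Blaschke product in both directions. Five lemmas carry this out.

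\begin{lemma}
\label{lem_ls}
Let $F\eqdef\spn\{1,f_1,\dots,f_d\}$. Then,
\[
G(f)=\int_0^\infty\mathcal E_F(s)\,ds,\qquad\mathcal E_F(s)\eqdef\min_{g\in F}E\Bigl[\frac{(1-(Z+s)g)^2}{Z+s}\Bigr].
\]
\end{lemma}
\noindent\textbf{Proof}.
Fix $t\in(0,1)$ and work in $L^2(p_t)$. The bounded function $u_t\eqdef(q-p)/p_t$ is orthogonal to $1$, and its inner products with the $f_j$ form the vector $\Delta$. The matrix in (\ref{bound}) is the covariance matrix of $f$ under $p_t$. Hence, the integrand of (\ref{bound}) is $t$ times the squared norm of the projection of $u_t$ onto $F$.

With $t=1/(1+s)$, we have for $z>0$
\begin{align}
\label{phi}
\phi(z)\eqdef z-1-\log z=\int_0^1\frac{t(z-1)^2}{1+t(z-1)}dt=\int_0^\infty\frac{(z-1)^2}{(1+s)^2(z+s)}ds .
\end{align}
Therefore $\int_0^1t\|u_t\|^2dt=E[\phi(Z)]=\KL(P\|Q)$, and $G(f)=\int_0^1t\,\mathrm{dist}(u_t,F)^2dt$. Since $p_t=t(Z+s)p$, $u_t=t^{-1}-t^{-2}(Z+s)^{-1}$ and $1\in F$, the squared distance is $t^{-3}\mathcal E_F(s)$. Finally, $|ds|=t^{-2}|dt|$. \sq

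Thus $G(f)$ depends only on $F$, and it does not increase when $F$ is enlarged. Take a basis of $F$ that is orthonormal in $L^2(P)$ and whose $0$th element is $1$. Its Gram matrix $\Sigma$ under $Q$ is positive definite. By the normal equations, the minimizing $g$ has the coefficient vector
\begin{align}
\label{coef}
(\Sigma+sI)^{-1}(1,0,\dots,0)^\top,\qquad\text{and}\qquad\mathcal E_F(s)=E\Bigl[\frac1{Z+s}\Bigr]-\bigl[(\Sigma+sI)^{-1}\bigr]_{00}.
\end{align}
In particular, $\mathcal E_F$ is continuous on $(0,\infty)$.

The next lemma performs one minorization-maximization step, as in the algorithm of \cite{bach}, but over all measurable functions. Its conclusion resembles the rational Krylov structure of $\mathcal H_2$-optimal model reduction \cite{gab}.

\begin{lemma}
\label{lem_improve}
For every $f$, there exist $n\leq d$, numbers $s_1,\dots,s_n>0$, linearly independent functions $1,\tilde f_1,\dots,\tilde f_n\in F$, and functions $h_j\in\spn\{1,(Z+s_j)^{-1}\}$ such that
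\[
G(h)\leq G(f)-\sum_{j=1}^nE\bigl[(Z+s_j)(\tilde f_j-h_j)^2\bigr].
\]
\end{lemma}
\noindent\textbf{Proof}.
Let $(1,\tilde f)$ be the basis used in (\ref{coef}), and write the minimizing $g$ as $c_0(s)+c(s)^\top\tilde f$. The coefficients are continuous on $[0,\infty)$. As $s\to\infty$, we have $c_0=s^{-1}+O(s^{-2})$ and $c=O(s^{-2})$. Hence, the integrals over $(0,\infty)$
\[
A_0\eqdef\int cc^\top ds,\quad A_1\eqdef\int s\,cc^\top ds,\quad\mu\eqdef\int(1-sc_0)c\,ds,\quad\nu\eqdef\int c_0c\,ds
\]
converge absolutely. This remains true after an invertible linear change of $\tilde f$.

Make such a change so that $c_1,\dots,c_n$ are linearly independent functions of $s$ and the other components of $c$ vanish identically. Discard the latter components and the corresponding $\tilde f_j$. Now $A_0$ and $A_1$ are positive definite. After a second change, we have $A_0=I$ and $A_1=\mathrm{diag}(s_1,\dots,s_n)$ with $s_j>0$.

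For $h_1,\dots,h_n\in L^2(P+Q)$, put
\[
\Phi(h)\eqdef\int_0^\infty E\Bigl[\frac{\bigl(1-(Z+s)(c_0(s)+c(s)^\top h)\bigr)^2}{Z+s}\Bigr]ds .
\]
By Lemma \ref{lem_ls}, $\Phi(\tilde f)=G(f)$ and $\Phi(h)\geq G(h)$. When we expand the square, the terms that contain $h$ are absolutely integrable, and they contribute
\[
\sum_{j=1}^nE\bigl[(Z+s_j)h_j^2-2(\mu_j-\nu_jZ)h_j\bigr].
\]
Choose the bounded functions $h_j\eqdef(\mu_j-\nu_jZ)/(Z+s_j)$. Completing the square gives $\Phi(\tilde f)-\Phi(h)=\sum_jE[(Z+s_j)(\tilde f_j-h_j)^2]$, which proves the lemma. \sq

For a nonzero real rational function $R$ without poles in $(0,\infty)$, we define
\[
J(R)\eqdef E\int_0^\infty\frac{R(Z)^2}{R(-s)^2}\frac{ds}{Z+s}.
\]
The following is a form of the classical error formula for rational interpolation of Markov functions; see \cite[(2.3), (2.4)]{bbl}.

\begin{lemma}
\label{lem_rational}
Let $s_1,\dots,s_d>0$ be distinct, let $v(z)\eqdef\prod_j(z+s_j)$, and let $f_j\eqdef\psi_{1/(1+s_j)}$.

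Then, $G(f)\leq J(u/v)$ for every real polynomial $u\neq0$ of degree at most $d+1$. If $Z$ takes at least $d+1$ values, equality holds for a polynomial $u$ with $d+1$ positive zeros.
\end{lemma}
\noindent\textbf{Proof}.
By (\ref{posterior}), $F$ consists of the polynomials in $Z$ of degree at most $d$, divided by $v(Z)$. Hence, the residuals $1-(Z+s)g$ with $g\in F$ are exactly the functions
\begin{align}
\label{residual}
U(Z)/v(Z),\qquad\deg U\leq d+1,\quad U(-s)=v(-s).
\end{align}
Taking $U=u\cdot v(-s)/u(-s)$ whenever $u(-s)\neq0$ gives the inequality.

Now let $u$ be the monic polynomial of degree $d+1$ with $E[u(Z)Z^i/v(Z)^2]=0$ for $0\leq i\leq d$. It exists because $E[Z^i/v(Z)^2]<\infty$ for $i\leq2d+1$ and $Z$ takes at least $d+1$ values. Suppose that $u$ has at most $d$ sign changes in $(0,\infty)$. Testing against the polynomial with simple zeros at these points gives $u(Z)=0$ almost surely. Then $u$ has $d+1$ simple positive zeros, which is a contradiction. So all zeros of $u$ are positive. For each $s$, the residual built from $u$ is orthogonal to $F$ in $L^2(P)$. These are the normal equations of $\mathcal E_F(s)$, so equality holds. \sq

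\begin{lemma}
\label{lem_poisson}
Let $R=u/v$, where $u(z)=\prod_{j=0}^d(z-z_j)$ with $z_j>0$ and $v$ is as in Lemma \ref{lem_rational}.

Then, for every $z>0$,
\[
\int_0^\infty\frac{R(z)^2}{R(-s)^2}\frac{ds}{z+s}\geq\pi\prod_{j=0}^d\Bigl(\frac{\sqrt z-\sqrt{z_j}}{\sqrt z+\sqrt{z_j}}\Bigr)^2 .
\]
\end{lemma}
\noindent\textbf{Proof}.
Put $H(\zeta)\eqdef v(\zeta^2)/\prod_{j=0}^d(\zeta+\sqrt{z_j})^2$. The function $\zeta H(\zeta)^2$ is bounded and analytic on $\mathrm{Re}\,\zeta\geq0$, and $|H(i\tau)|=1/|R(-\tau^2)|$ for real $\tau$. The Poisson formula at $\zeta=\sqrt z$ gives
\[
\sqrt z\,H(\sqrt z)^2\leq\frac1\pi\int_{-\infty}^\infty|\tau|\,|H(i\tau)|^2\frac{\sqrt z\,d\tau}{z+\tau^2}=\frac{\sqrt z}\pi\int_0^\infty\frac{ds}{R(-s)^2(z+s)} .
\]
We multiply by $\pi R(z)^2/\sqrt z$ and use $R(z)H(\sqrt z)=\prod_j(\sqrt z-\sqrt{z_j})/(\sqrt z+\sqrt{z_j})$. \sq

For the opposite direction, we use the classical Chebyshev-Markov rational functions, as in the proof of \cite[Theorem 2.1]{bbl}.

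\begin{lemma}
\label{lem_markov}
Let $b$ be a Blaschke product with zeros $y_1,\dots,y_d$. Define $s_1<\dots<s_d$ by
\[
\sum_{i=1}^d\arctan\bigl(\sqrt{s_j}\,e^{y_i/2}\bigr)=\frac{(2j-1)\pi}4,
\]
and let $f_j\eqdef\psi_{1/(1+s_j)}$.

Then, for every $\kappa>0$,
\[
G(f)\leq E\bigl[\phi(\kappa Z)\min\{1,4b(Y)^2\}\bigr].
\]
\end{lemma}
\noindent\textbf{Proof}.
Put $\xi_i\eqdef e^{-y_i/2}$, and define monic polynomials of degree $d$ by
\[
u_0(z)\eqdef\prod_i(z-\xi_i^2),\qquad v(\zeta^2)\eqdef\frac12\prod_i(\xi_i+\zeta)^2+\frac12\prod_i(\xi_i-\zeta)^2 .
\]
For $s>0$, we have $v(-s)=|u_0(-s)|\cos\bigl(2\sum_i\arctan(\sqrt s/\xi_i)\bigr)$. Hence, the zeros of $v$ are the $-s_j$, and $|v(-s)/u_0(-s)|\leq1$. For $z=e^{-y}$, we have
\begin{align}
\label{tanh}
\frac{\xi_i-\sqrt z}{\xi_i+\sqrt z}=\tanh\frac{y-y_i}4,\qquad\text{so that}\qquad\Bigl|\frac{u_0(z)}{v(z)}\Bigr|=\frac{2|b(y)|}{1+b(y)^2}\leq\min\{1,2|b(y)|\}.
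\end{align}
We apply Lemma \ref{lem_rational} to $u(z)=(1-\kappa z)u_0(z)$. The result follows because (\ref{phi}) gives $\int_0^\infty\frac{(1-\kappa z)^2}{(1+\kappa s)^2(z+s)}ds=\phi(\kappa z)$. \sq

\medskip
\noindent\textbf{Proof of Theorem \ref{th_best}}.
By Lemma \ref{lem_improve}, $G_d$ is the infimum of $G$ over vectors of $d$ distinct posteriors, where we add posteriors if there are fewer than $d$. By Lemma \ref{lem_rational}, there are polynomials $u_n,v_n$ with $J(u_n/v_n)\to G_d$.

Rescaling does not change $J$. We may therefore give the coefficient vectors of $u_n$ and $v_n$ unit length, and assume that they converge to nonzero polynomials $u$ and $v$. The coefficients of $v$ are nonnegative, so $v>0$ on $(0,\infty)$. Fatou's lemma gives $J(R)\leq G_d$ for $R=u/v$.

Let $F$ consist of the functions in $L^2(P+Q)$ of the form $U(Z)/v(Z)$ with $\deg U\leq d$. This space contains $1$ and has dimension at most $d+1$. For almost every $s$, the function
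\[
g_s\eqdef\frac{1-R(Z)/R(-s)}{Z+s}
\]
has this form. It also lies in $L^2(P+Q)$ for almost every $s$, because $J(R)<\infty$ implies $E[(Z+s)(g_s-(Z+s)^{-1})^2]<\infty$. Hence $\int\mathcal E_F\,ds\leq J(R)\leq G_d$, and the infimum is attained.

Next, we show that $G_d<G_{d-1}$. Let $F$ be a space of dimension at most $d$ that attains $G_{d-1}$. Since $Z$ takes at least $d+1$ values, the functions $1,(Z+1)^{-1},\dots,(Z+d)^{-1}$ are linearly independent. So $(Z+s)^{-1}\notin F$ for some $s>0$. Adding this function to $F$ lowers $\mathcal E_F(s)$ from a positive value to $0$. By continuity in $s$, it strictly lowers the integral.

Finally, apply Lemma \ref{lem_improve} to a minimizer $f$. Since $G(h)\leq G_d<G_{d-1}$, we have $n=d$, and the $s_j$ are distinct. Since $G(h)\geq G_d$, we have $\tilde f_j=h_j$ almost surely. Therefore $\spn\{1,f_1,\dots,f_d\}$ has dimension $d+1$ and is contained in the span of $1$ and the $(Z+s_j)^{-1}$. The two spaces coincide, and (\ref{posterior}) completes the proof. \sq

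\medskip
\noindent\textbf{Proof of Theorem \ref{th_two}}.
If $Z$ takes at most $d+1$ values, then $M_{d+1}=0$. Otherwise, Lemmas \ref{lem_improve} and \ref{lem_rational} give, for every $f$, a function $R$ as in Lemma \ref{lem_poisson} with $G(f)\geq J(R)$. By that lemma and the first identity in (\ref{tanh}), $J(R)\geq\pi M_{d+1}$. This proves (\ref{lower}).

For (\ref{upper}), put $a\eqdef\alpha-1$, take $0<\kappa\leq1$, and put $\lambda\eqdef\log(1/\kappa)$. Since $x\leq e^{ax}/a$ for all real $x$,
\[
\phi(\kappa Z)\leq\kappa Z+\lambda+Y=\kappa Z+\frac{\alpha\lambda}a+\Bigl(Y-\frac\lambda a\Bigr)\leq\kappa Z+\frac{\alpha\lambda}a+\frac\kappa ae^{aY}.
\]
Lemma \ref{lem_markov} now yields
\begin{align}
\label{kappa}
G_d\leq\kappa\Bigl(1+\frac{C_\alpha}a\Bigr)+\frac{4\alpha}aM_d\log\frac1\kappa .
\end{align}
We take $\kappa=M_d$, or let $\kappa\to0$ if $M_d=0$. \sq

\medskip
The next proposition shows that our lower bounds for $G_d$ limit every inequality based on means and covariances, and not only (\ref{bound}). It is included for this interpretation and is not used in the proofs. The case $d=1$ is \cite[Theorem 2]{ns}. The general case follows from the simultaneous diagonalization behind the spectral formula of \cite{bach}.

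\begin{proposition}
$B(f)$ is the infimum of $\KL(P'\|Q')$ over all triples $(P',Q',f')$ that have the same means and covariances as $(P,Q,f)$.
\end{proposition}
\noindent\textbf{Proof}.
One inequality is (\ref{bound}). Choose a basis $(e_i)$ of $F$ with $E_P[e_ie_j]=\delta_{ij}$ and $E_Q[e_ie_j]=z_i\delta_{ij}$. Write $1=\sum_ia_ie_i$, so that $\sum_ia_i^2=\sum_ia_i^2z_i=1$. The last term in (\ref{coef}) is $\sum_ia_i^2/(z_i+s)$, and integration gives $B(f)=-\sum_ia_i^2\log z_i$.

On the set $\{i:a_i\neq0\}$, put $P'(i)\eqdef a_i^2$, $Q'(i)\eqdef a_i^2z_i$ and $e'_j(i)\eqdef\delta_{ij}/a_i$. For each $j$ with $a_j=0$, split two new atoms off one fixed atom, each with $P'$-mass $\eta/2$ and $Q'$-mass $z_j\eta/2$. On these atoms, put $e_j'=\pm\eta^{-1/2}$ and keep the old values of the other functions. The linear map $e_j\mapsto e_j'$ preserves the constant $1$ and both Gram matrices, so it preserves means and covariances. As $\eta\to0$, $\KL(P'\|Q')$ tends to $B(f)$. \sq

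\medskip
For close distributions, the bound reduces to the Cram\'er-Rao bound \cite{nishiyama}, for which the score is optimal. The higher-order terms select priors that do not depend on the model.

\begin{proposition}
\label{prop_local}
Fix $d\geq1$ and $P$, let $Q$ depend on $\delta\to0$, and put $S_\delta\eqdef(Z-1)/\delta$. Suppose that $S_\delta$ converges in law to a variable $S$ that takes at least $d+2$ values, and that the variables $(1+S_\delta^{2d+2})(1+Y_+)$ are uniformly integrable. Let $m_*$ be the minimum of $E[u(S)^2]$ over monic polynomials $u$ of degree $d+1$.

Then,
\[
G_d=\frac{m_*+o(1)}{(2d+2)\binom{2d+1}{d}^2}\,\delta^{2d+2},
\]
and the best priors converge to the zeros of the orthogonal polynomial of degree $d$ for the weight $t\,dt$ on $[0,1]$. For $d=1$, the best prior tends to $2/3$.
\end{proposition}
\noindent\textbf{Proof}.
In (\ref{residual}), substitute $Z=1+\delta S_\delta$, $s=(1-t)/t$ and $s_j=(1-t_j)/t_j$. For $t\notin\{t_j\}$, the residuals become
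\[
\frac{(-\delta)^{d+1}\,t\prod_j(t-t_j)\;u(S_\delta)}{\prod_j(1+\delta t_jS_\delta)},\qquad u(x)=\sum_{i=0}^{d+1}c_ix^i,\quad\sum_{i=0}^{d+1}c_i(-\delta t)^{d+1-i}=1 .
\]
By Lemma \ref{lem_ls}, the posteriors with priors $t_j$ have the gap
\begin{align}
\label{local}
\delta^{2d+2}\int_0^1t\prod_j(t-t_j)^2\,m(t)\,dt,\qquad m(t)\eqdef\min_uE\Bigl[\frac{u(S_\delta)^2}{(1+\delta tS_\delta)\prod_j(1+\delta t_jS_\delta)^2}\Bigr],
\end{align}
where $u$ ranges over the polynomials above.

For a lower bound, restrict the expectation to $|S_\delta|\leq T$, where $T$ is large and $\pm T$ are not atoms of $S$. The denominator is then at most $(1+|\delta|T)^{2d+1}$. The truncated moment matrix converges to a positive definite matrix, and the linear constraint converges to $c_{d+1}=1$ uniformly in $t$. Letting $\delta\to0$ and then $T\to\infty$, we obtain $m(t)\geq m_*-o(1)$ uniformly in $t$ and the $t_j$.

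For an upper bound, fix the $t_j$ in $(0,1)$. Take for $u$ the monic minimizer, multiplied by the factor $1+O(\delta)$ that enforces the constraint. We have $1+\delta t_jS_\delta\geq1-t_j$ and
\[
\int_0^1\frac{dt}{1+\delta tS_\delta}=\frac{\log Z}{Z-1}\leq1+Y_+ .
\]
By uniform integrability, the integral in (\ref{local}) is at most $(m_*+o(1))\int_0^1t\prod_j(t-t_j)^2dt$.

The last integral is minimized only by the monic Jacobi polynomial for the weight $t\,dt$. Its zeros are distinct and lie in $(0,1)$, and its squared norm is $(2d+2)^{-1}\binom{2d+1}d^{-2}$ \cite[Chapter IV]{szego}. Since $m_*>0$, both claims follow from Theorem \ref{th_best}. \sq

\subsection{Proof of Theorems \ref{th_bounded} and \ref{th_water}}
In this subsection, we estimate $M_n$ by potential theory. Put
\begin{align}
\label{green}
\Gamma(y)\eqdef-\log\Bigl|\tanh\frac y4\Bigr|=\int_{|y|}^\infty\frac{d\tau}{2\sinh(\tau/2)},\qquad\text{so that}\qquad\int_{-\infty}^\infty\Gamma(y)\,dy=\int_0^\infty\frac{\tau\,d\tau}{\sinh(\tau/2)}=\pi^2 .
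\end{align}
We average $\log|b|$ for lower bounds, and we place the zeros with a graded density for upper bounds. Both devices are standard in approximation theory; see \cite{newman,sugihara,tnw}.

\begin{lemma}
\label{lem_jensen}
Let $Y$ have a density $w$. Let $\sigma$ be a probability density with $\int\sigma\log(\sigma/w)<\infty$ and $\int\Gamma(y-y')\sigma(y)\,dy\leq U$ for all real $y'$.

Then,
\[
M_n\geq\exp\Bigl(-2nU-\int\sigma\log\frac\sigma w\Bigr).
\]
\end{lemma}
\noindent\textbf{Proof}.
Jensen's inequality gives $\log\int b^2w\geq\int\sigma\log(b^2w/\sigma)$, and $\log b(y)^2=-2\sum_j\Gamma(y-y_j)$. \sq

\begin{lemma}
\label{lem_nodes}
Let $\lambda$ exceed a sufficiently large absolute constant. Let $h:\mathbb R\to[0,\lambda]$ be integrable, and let every set $\{h>x\}$, $x>0$, be a union of at most $m$ intervals.

Then, there is a Blaschke product $b$ of degree at most $\frac1{2\pi^2}\int h+m\lambda\log\lambda$ such that $b^2\leq40\lambda^2e^{-h}$ on $\mathbb R$.
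\end{lemma}
\noindent\textbf{Proof}.
Put $T\eqdef3\log\lambda$ and $\rho(y)\eqdef\frac1{2\pi^2}\sup_{|y'-y|<T}h(y')$. The set $\{2\pi^2\rho>x\}$ is the $T$-neighborhood of $\{h>x\}$, so its length is larger by at most $2mT$. Integrating over $0<x<\lambda$, we obtain $\int\rho\leq\frac1{2\pi^2}\int h+m\lambda\log\lambda$.

For every integer $j$ with $0<j<\int\rho$, choose $y_j$ with $\int_{-\infty}^{y_j}\rho=j$, and let $b$ have these zeros. Every open interval $I$ contains at least $\int_I\rho-1$ of them.

Fix $y$, and let $n(\tau)$ be the number of zeros in $(y-\tau,y+\tau)$. Since $\rho\geq h(y)/(2\pi^2)$ on $(y-T,y+T)$, we have $n(\tau)\geq h(y)\tau/\pi^2-1$ for $\tau\leq T$. By (\ref{green}),
\[
-\log b(y)^2=\int_0^\infty\frac{n(\tau)\,d\tau}{\sinh(\tau/2)}\geq\frac{h(y)}{\pi^2}\int_{1/\lambda}^T\frac{\tau\,d\tau}{\sinh(\tau/2)}-2\Gamma(1/\lambda).
\]
The integral of $\tau/\sinh(\tau/2)$ is at most $2/\lambda$ over $(0,1/\lambda)$, and it is $O(Te^{-T/2})\leq1/\lambda$ over $(T,\infty)$. Also, $\Gamma(1/\lambda)\leq\log(5\lambda)$. Since $h(y)\leq\lambda$, the right side is at least $h(y)-3/\pi^2-2\log(5\lambda)$. It remains to note that $25e^{3/\pi^2}<40$. \sq

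\medskip
\noindent\textbf{Proof of Theorem \ref{th_bounded}}.
The substitution $\xi=e^{(y-y_+)/2}$ maps the interval onto $[k,1]$ and turns $\tanh\frac{y-y'}4$ into $\frac{\xi-\xi'}{\xi+\xi'}$. We use two classical facts.

The first is Zolotarev's theorem \cite{akhiezer}, with the estimate in \cite[Corollary 3.2]{bt}. There are $\xi_1,\dots,\xi_d\in[k,1]$ such that
\[
\max_{k\leq\xi\leq1}\prod_{j=1}^d\Bigl(\frac{\xi-\xi_j}{\xi+\xi_j}\Bigr)^2\leq4e^{-\gamma d},\qquad\text{and}\qquad\gamma\geq\frac{\pi^2}{\log(4/k)} .
\]
Lemma \ref{lem_markov} with $\kappa=1$ gives $G(f)\leq16e^{-\gamma d}E[\phi(Z)]$, which is (\ref{bounded}).

The second concerns the Green equilibrium distribution of $[k,1]$ in the right half-plane; see \cite[Section II.5]{st}. The function $\bigl(K(k')\sqrt{(\xi^2-k^2)(1-\xi^2)}\bigr)^{-1}$ is a probability density on $[k,1]$. The mean of $\log\bigl|\frac{\xi+\xi'}{\xi-\xi'}\bigr|$ under this density is at most $\pi K(k)/K(k')=\gamma/2$ for every $\xi'>0$.

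Let $\sigma$ be the corresponding density of $y$. It is at most a constant multiple of $((y-y_-)(y_+-y))^{-1/2}$, so the assumption on $w$ gives $\int\sigma\log(\sigma/w)<\infty$. By (\ref{lower}) and Lemma \ref{lem_jensen},
\[
G_d\geq\pi\exp\Bigl(-\gamma(d+1)-\int\sigma\log\frac\sigma w\Bigr),
\]
which is the converse. \sq

The exponent $\gamma$ is the classical one for the rational approximation of Markov functions \cite{gonchar}, and (\ref{bounded}) is a close relative of \cite[Corollary 2.4]{bbl}. The converse shows that arbitrary measurable FoIs gain at most a constant factor.

\medskip
\noindent\textbf{Proof of Theorem \ref{th_water}}.
Let $\eta>0$ be small, and put $\lambda\eqdef\log(1/\eta)$ and $a\eqdef\alpha-1$. The implied constants may depend on $P$, $Q$ and $\alpha$.

(i) Since $E[e^{-Y}]=1$ and $E[e^{aY}]=C_\alpha$, Markov's inequality gives $P(Y\notin[-\lambda,\lambda/a])\leq(1+C_\alpha)\eta$. Hence
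\begin{align}
\label{tail}
\int\min\{w,\eta\}=O(\eta\lambda).
\end{align}
In particular, the length $\ell_\eta$ of $\{w>\eta\}$ is $O(\lambda)$. It follows that, for $\eta'\geq\eta$,
\begin{align}
\label{stable}
0\leq N(\eta)-N(\eta')\leq\frac{\ell_\eta}{2\pi^2}\log\frac{\eta'}\eta=O\Bigl(\lambda\log\frac{\eta'}\eta\Bigr).
\end{align}

For the lower bound, let $\sigma$ be uniform on $\{w>\eta\}$. By (\ref{green}), Lemma \ref{lem_jensen} applies with $U=\pi^2/\ell_\eta$. Moreover, $\int\sigma\log(\sigma/w)=-\log(\eta\ell_\eta)-2\pi^2N(\eta)/\ell_\eta$. With (\ref{lower}), this gives
\[
G_d\geq\pi\eta\ell_\eta\exp\Bigl(\frac{2\pi^2}{\ell_\eta}\bigl(N(\eta)-d-1\bigr)\Bigr).
\]
There is $c\in(0,1]$ with $\ell_\eta\geq c$ for all small $\eta$. Taking $\eta=\varepsilon/c$, we see that $G_d>\varepsilon$ whenever $d+1\leq N(\varepsilon/c)$. By (\ref{stable}), $d(\varepsilon)\geq N(\varepsilon)-O(\Lambda)$.

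For the upper bound, apply Lemma \ref{lem_nodes} to $h\eqdef\log_+(\min\{w,1\}/\eta)$. The resulting degree $n$ is at most $N(\eta)+m\lambda\log\lambda$. Since $we^{-h}\leq\min\{w,\eta\}+\eta w$, (\ref{tail}) gives $M_n=O(\eta\lambda^3)$. Then (\ref{kappa}) with $\kappa=\eta$ gives $G_n=O(\eta\lambda^4)$. Choose $\eta=\varepsilon\Lambda^{-5}$. For small $\varepsilon$, we have $G_n\leq\varepsilon$, and (\ref{stable}) gives $n\leq N(\varepsilon)+O(\Lambda\log\Lambda)$.

(ii) Apply Lemma \ref{lem_nodes} with $m=1$ to $h(y)\eqdef(\lambda-\max\{-y,ay\})_+$. Here $\int h=\alpha\lambda^2/(2a)$ and $e^{-h(y)}\leq\eta(e^{-y}+e^{ay})$. Hence
\[
n\leq\frac{\alpha\lambda^2}{4\pi^2a}+\lambda\log\lambda,\qquad M_n\leq40(1+C_\alpha)\eta\lambda^2 .
\]
The same choice $\kappa=\eta=\varepsilon\Lambda^{-5}$ proves (\ref{worst}).

For equality, take the densities on $\mathbb R$ given by $p(x)\propto e^{-\max\{-x,ax\}}/(1+x^2)$ and $q(x)\propto e^{-x}p(x)$. Then $Y=x+\mathrm{const}$, $C_\alpha<\infty$, and $w$ is unimodal. The set $\{p>\varepsilon\}$ lies in $|x|=O(\Lambda)$, where $\log(1+x^2)=O(\log\Lambda)$. Hence $N(\varepsilon)=\alpha\Lambda^2/(4\pi^2a)+O(\Lambda\log\Lambda)$, and (i) applies. \sq

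\section{Examples}
We apply the results to the four examples of \cite{nishiyama}.

\subsection{Simple discrete distribution}
Let $P$ be uniform on $\{1,2,3,4\}$ and $Q(x)=x/10$. To four decimals, the KL-divergence is $0.1218$, and the FoI $f(x)=x$ gives $0.1116$. The posterior $\psi_{2/3}=2q/(p+2q)$ suggested by Proposition \ref{prop_local} gives $0.1206$, so the gap is about eight times smaller.

The estimate (\ref{bounded}) does not depend on the size of the alphabet. For instance, whenever $1/100\leq q/p\leq100$, five posteriors certify more than $99.5\%$ of the KL-divergence.

\subsection{Normal distribution}
1) Let $P$ and $Q$ have the same variance $\sigma^2$, and let $\beta\eqdef(\mu_Q-\mu_P)/\sigma\neq0$. Then $Y$ is normal with variance $\beta^2$, and (\ref{water}) is the area under a parabola:
\[
d(\varepsilon)=\frac{2\sqrt2\,|\beta|}{3\pi^2}\Lambda^{3/2}+O(\Lambda\log\Lambda),\qquad\log\frac1{G_d}\sim\frac12\Bigl(\frac{3\pi^2d}{|\beta|}\Bigr)^{2/3}\quad(d\to\infty).
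\]
For fixed $d$ and $\beta\to0$, Proposition \ref{prop_local} applies with $\delta=\beta$, a standard normal $S$, and $m_*=(d+1)!$. Thus $G_1\sim\beta^4/18$, whereas the gap of $f(x)=x$ is asymptotic to $\beta^4/12$.

2) Let both means be $0$, and let $\beta\eqdef\sigma_Q/\sigma_P\neq1$. Put $\theta\eqdef|1-\beta^{-2}|$. Up to a shift and a sign, $Y$ has a density proportional to $y^{-1/2}e^{-y/\theta}$ on $y>0$. Theorem \ref{th_water} gives
\begin{align}
\label{root}
d(\varepsilon)=\frac\theta{4\pi^2}\Lambda^2+O(\Lambda\log\Lambda),\qquad G_d=\exp\Bigl(-2\pi\sqrt{d/\theta}+O(\log d)\Bigr).
\end{align}

\subsection{Exponential distribution}
Let the means be $\nu_P$ and $\nu_Q$, and let $\beta\eqdef\nu_Q/\nu_P\neq1$. Up to a shift and a sign, $Y$ is exponential with mean $\theta\eqdef|1-\beta^{-1}|$. Hence, (\ref{root}) holds with this $\theta$.

In the normal and exponential examples, the natural statistics $x$ and $x^2$ are never the best FoIs. Indeed, the best FoIs are bounded by Theorem \ref{th_best}.

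\section{Conclusion}
We have shown that the best functions for the mean-covariance lower bound on the KL-divergence are posterior probabilities, and that the gap they leave is governed by minimal Blaschke products in the log-likelihood ratio. This has given the required number of functions with its sharp leading constant. In particular, every pair with finite $\chi^2(P\|Q)$ satisfies $G_d\leq\exp(-\pi\sqrt{2d}+O(\log d))$, whatever the dimension of the sample space, and the constant $\pi\sqrt2$ cannot be improved.

The best functions depend on the likelihood ratio, so our results describe the target and the limit of any method that learns FoIs from data. They show that it suffices to learn one scalar function and to pass it through $d$ shifted logistic functions. We have not studied the sampling error of such a method.

\end{document}
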